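# Near-Minimax Rates for Gossip-Based Gradient-Free Multiagent Optimization with Individual Evaluation Budgets

Claude

*Autonomous unpublished manuscript*

A network of $N$ agents minimizes a sum of Lipschitz convex functions over a convex body in $\mathbb R^d$. Each agent can compute a limited number of exact values of its own function; messages and arithmetic are unrestricted. We give a formula for the minimax error, for arbitrary Lipschitz constants and arbitrary budgets of at least logarithmic size. The upper bound holds on every convex body, and the lower bound on Euclidean balls of dimension above a constant. They agree up to logarithmic factors in the budgets and the error, and an additive tolerance. With equal Lipschitz constants and $k/N$ evaluations per agent, the optimal relative error for $Nd\ll k\ll Nd^2$ is $\widetilde\Theta(\min\{\sqrt{d/k},\,d^{3/2}/k\})$. After a transient, an asynchronous gossip method attains the formula without knowing the activation probabilities, using two evaluations per agent and meeting on average. If evaluations cannot be saved for later, a second method reaches relative error $\epsilon\ge1/N$ in $\widetilde O(Nd+d^2/\epsilon)$ uniform meetings on the complete graph.

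## 1. Introduction

Distributed methods for minimizing a sum of convex functions, each held by one agent, usually rely on subgradients [2]. Yuan [1] showed that much less suffices. In his method agents meet in random pairs, evaluate their own functions twice per meeting, and choose step sizes from private counters. The iterates converge almost surely, but no rate is given. We ask what accuracy these resources allow at best.

Two answers are known. Suppose that the agents have equal Lipschitz constants and seek relative error $\epsilon$. Random two-point estimates need about $d/(N\epsilon^2)$ evaluations per agent, while cutting planes applied to the sum need $\widetilde O(d^2)$. We show that on a ball, for small $\epsilon$ and $d$ above a constant, the true number is

$$\widetilde\Theta\left(1+\min\left\{\frac{d}{N\epsilon^2},\ \ d+\frac{d^{3/2}}{N\epsilon},\ \ d^2\right\}\right).\tag{1}$$

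The middle term needs no smoothness, strong convexity, or similarity between the functions. It can improve on both known bounds by a factor $d$, for example when $N=d^2$ and $\epsilon=d^{-3/2}$. Since gossip activates some agents more often than others, we solve the problem for unequal budgets.

*Literature Review.* The method of [1] combines randomized gossip [3, 4] with the random oracles of [5]. The two-point rate $\sqrt{d/k}$ is due to [6, 7]. It is optimal when each pair of evaluations concerns a freshly sampled function [6], but an agent can return to the same function. The $\widetilde O(d^2)$ bound is due to [8]; see also [9]. For one function, these two bounds were recently proved nearly optimal: by Kerger [10] for deterministic methods at high accuracy, and by Zhang et al. [11] for randomized methods. We use the latter theorem in our lower bound.

For sums, the lower bounds in [12, 13] concern first-order oracles in high dimension. The methods of [14, 15] use $\widetilde O(\sum_i d_i)$ subgradients when the $i$th function depends on $d_i$ variables. If $d_i=d$, this again corresponds to $d^2$ values per agent. Our first method borrows the adaptive grouping of epigraph variables from stochastic programming [17, 18]. It also uses the observation of Marsden et al. [16] that a noisy cut need only be accurate in the direction of the optimum. Our second method borrows control variates [19], the log-determinant argument of [20], and probing in a learned metric [21].

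Our contributions are threefold.

(i) We determine the minimax error on balls, up to logarithmic factors and an additive tolerance, for all Lipschitz constants and all budgets of at least logarithmic size (Theorem 5).

(ii) We attain this error by asynchronous gossip on any connected network, after a transient, when agents may save their evaluations (Theorem 7).

(iii) When they may not, we still obtain a $1/\epsilon$ dependence for equal Lipschitz constants, with $d^2$ in place of $d^{3/2}$ (Theorem 11).

All results assume exact function values and count only evaluations and meetings.

*Notation and Terminology.* We fix a tolerance $\delta\in(0,1/2]$ and put $\ell=\ln(2Nd/\delta)$. The symbols $c,C,C_j,d_0$ and $O(\cdot)$ refer to positive absolute constants. The symbols $\widetilde O,\widetilde\Theta,\ll$ allow powers of logarithms of $N,d,1/\epsilon,1/\delta$. We write $\|v\|_A^2=v^{\mathsf T}Av$ and $y_+=\max\{y,0\}$. A *sign vector* has independent uniform $\pm1$ entries.

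## 2. Problem Formulation

This section describes the problem, the gossip model, and the oracle that both methods use.

*2.1. Constrained Multiagent Optimization.* The agents $V=\{1,\dots,N\}$ seek to solve

$$\min_{x\in\mathcal X}f(x),\qquad f=\sum_{i\in V}f^i.$$

Here $\mathcal X\subset\mathbb R^d$ is a known compact convex set with nonempty interior and diameter $D$. Each $f^i$ is convex and $L_i$-Lipschitz on $\mathcal X$. We fix a minimizer $x^*$ and write $f^*=f(x^*)$, $L=\sum_iL_i$, and $f^B=\sum_{i\in B}f^i$. The *relative error* of $x$ is $(f(x)-f^*)/(LD)$.

A method with budgets $\mathbf n=(n_i)$ evaluates each $f^i$ at no more than $n_i$ points of $\mathcal X$ and returns $\hat x\in\mathcal X$. It may be adaptive and randomized. Let $\mathcal E(\mathbf n)$ be the infimum, over such methods, of the worst-case value of $\mathbb E f(\hat x)-f^*$. We will show that it is governed by

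$$\Gamma(\mathbf n)=\max\Big\{\sum_iL_ia_i:\ a\in[0,1]^N,\ \ \sum_in_ia_i^2\le d,\ \ \sum_{i:\,a_i>0,\ n_i>d}n_i\le d^2\Big\}.\tag{2}$$

This quantity is nonincreasing in each budget. If every $n_i>d$, the Cauchy–Schwarz inequality turns (2) into a knapsack problem:

$$\Gamma(\mathbf n)^2=\max\Big\{\sum_{i\in S}\frac{dL_i^2}{n_i}:\ S\subseteq V,\ \sum_{i\in S}n_i\le d^2\Big\}.$$

The usual variance bound sums $dL_i^2/n_i$ over all agents. Here only a set with combined budget at most $d^2$ contributes.

*2.2. Gossip Algorithm.* As in [1], at each time $k=1,2,\dots$ the endpoints of a random edge of a connected graph on $V$ meet, where $N\ge2$. The edges are drawn independently from a fixed distribution of full support. Let $\pi^i$ be the probability that agent $i$ takes part, and let $\Sigma_k^i$ count its meetings up to time $k$. We distinguish two rules.

- **(A)** By any time $k$, agent $i$ has made at most $2\Sigma_k^i$ evaluations. Unused evaluations may be spent later.
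- **(S)** An agent makes at most two evaluations at each of its meetings and none at other times.

The method of [1] obeys both. An agent knows $\mathcal X$, $N$, its label, its Lipschitz constant, and the accuracy parameters. It does not know $k$, the graph, or the probabilities. Agents that meet may share everything they know.

An *exchange* is complete when a report from every agent has reached every other agent. Let $\tau$ be its expected duration. Then $\tau\ge1/\pi^i$, and $\tau=O(N\ln N)$ for uniform meetings on the complete graph. Disjoint windows of $\lceil2\tau\rceil$ meetings independently complete an exchange with probability at least $1/2$. By Chernoff's bound, with probability at least $1-\delta/100$,

$$j\text{ successive exchanges take }O(\tau(j+\ell))\text{ meetings.}\tag{3}$$

*2.3. Gradient-Free Oracle.* In constructing methods we rescale so that $D=1$. The following lemma uses finite differences at a randomly shifted point, as in [9].

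**Lemma 1.** *Let $x\in\operatorname{int}\mathcal X$ and $0<\mu<1$. There is a random vector $g$ with*

$$\|g\|\le2L_i,\qquad f^i(x')\ge f^i(x)+\langle g,x'-x\rangle-\mu L_i\quad(x'\in\mathcal X),\tag{4}$$

*for which agent $i$ can simulate any adaptive sequence of probes $u\mapsto\langle g,u\rangle$ within total variation distance $\mu$. This takes one preliminary evaluation and at most one evaluation per probe.*

*Proof.* Choose $r\le\mu/(4\sqrt d)$ with $x+[-2r,2r]^d\subset\mathcal X$. Draw $y$ uniformly from $x+[-r,r]^d$ and evaluate $f^i(y)$. Almost surely $\nabla f^i(y)$ exists. Put $g=\nabla f^i(y)+s\zeta$, where $\zeta$ is standard Gaussian. Take $s>0$ so small that $\|s\zeta\|\le\mu L_i/2$ except with probability $\mu/2$. On the exceptional event redefine $g=\nabla f^i(y)$. Then (4) holds.

By Gram–Schmidt, it suffices to answer at most $d$ orthonormal probes. For a unit vector $e$, return $(f^i(y+he)-f^i(y))/h$ plus fresh $\mathcal N(0,s^2)$ noise, where $h\sqrt d\le r$.

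The function $\psi(v)=f^i(y+v)-f^i(y)-\langle\nabla f^i(y),v\rangle$ is convex and nonnegative. Also, $he$ lies in the convex hull of the scaled coordinate vectors $\pm h\sqrt d\,e_j$. Hence

$$0\le\psi(he)\le Z:=\sum_{j=1}^d\big[f^i(y+h\sqrt d\,e_j)+f^i(y-h\sqrt d\,e_j)-2f^i(y)\big].$$

Integrating the $j$th term along coordinate $j$ gives $\mathbb EZ\le L_id^2h^2/r$. The components of $\zeta$ along adaptively chosen orthonormal directions are independent standard Gaussians. The total variation distance is therefore at most $\mu/2+d\,\mathbb EZ/(hs)$, which is at most $\mu$ for small $h$. □

Each method below uses Lemma 1 a bounded number of times, and its cost does not depend on $\mu$. We therefore take $\mu$ as small as needed and analyze exact probes. We write $g_t^i$ for the vector of agent $i$ at $x_t$. Note that $d$ probes reveal it completely.

**Lemma 2 (see [22–24]).** *The following inequalities hold.*

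(a) *(Grünbaum) A half-space whose boundary contains the centroid of a convex body retains at most a fraction $1-1/e<e^{-0.45}$ of its volume.*

(b) *(Khintchine) For a sign vector $\xi$ and an integer $p\ge1$, $\mathbb E|\langle w,\xi\rangle\langle\xi,v\rangle|^p\le p!\,(2\|w\|\|v\|)^p$.*

(c) *(Bernstein) Suppose that independent variables $Z_j$ satisfy $\sum_j\mathbb E|Z_j|^p\le p!\,\nu^2b^{p-2}$ for all integers $p\ge2$. Put $Z=\sum_j(Z_j-\mathbb EZ_j)$. Then $\ln\mathbb Ee^{\theta Z}\le2\theta^2\nu^2$ for $|\theta|\le1/(2b)$. Moreover, $|Z|\le C(\nu\sqrt s+bs)$ with probability at least $1-2e^{-s}$.*

(d) *(Borell) A centered affine function $Y$ of a log-concave random vector satisfies $(\mathbb E|Y|^p)^{1/p}\le Cp\,\mathbb E|Y|$ for $p\ge1$.*

## 3. Gradient-Free Method with Individual Budgets

The method keeps a partition of $V$ into blocks, with a variable $z_B$ that estimates $f^B(x^*)$. A block computes a subgradient only when its variable underestimates its function. Blocks that do this often are split. Agents that cannot afford further subgradients join a *pool* $H$, which supplies noisy estimates. There are only $O(d\ell)$ cuts in total, so the agents driven into the pool satisfy the last constraint of (2).

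Fix $x_0\in\mathcal X$ and replace $f^i$ by $f^i-f^i(x_0)$, so that $|f^i|\le L_i$. This costs an agent one evaluation. For sufficiently large $C_0,C_1$, set

$$m_i=\frac{n_i}{C_1\ell^2},\quad\gamma=\Gamma(\mathbf m)+\delta L,\quad\eta=C_0\gamma,\quad T=\lceil46d\ell\rceil,\quad\omega_i=\frac{\ell m_i}{d}.$$

The *pool estimate* $\hat f_t$ at $x_t$ is formed as follows. An agent $i\in H$ with $dL_i/m_i>\gamma$ is *silent*. Every other agent in $H$ performs $\lceil\omega_i\rceil$ independent trials, each successful with probability $\omega_i/\lceil\omega_i\rceil$. For each success it draws a sign vector $\xi$ and contributes the affine function

$$x\mapsto\omega_i^{-1}\big[f^i(x_t)+\langle g_t^i,\xi\rangle\langle\xi,x-x_t\rangle\big].\tag{5}$$

The sum of the contributions is $\hat f_t$. The pool is always a union of blocks, and $z_H$ denotes the sum of their variables.

**Splitting Method**

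*Initialize:* let $H=\{i:m_i\le d\}$. The blocks are those of $H$ and $V\setminus H$ that are nonempty. Let $K=\{(x,z):x\in\mathcal X,\ |z_B|\le L\text{ for each block }B\}$.

*Iteration* $(t=1,\dots,T)$:

(i) Let $(x_t,z_t)$ be the centroid of $K$. Agents outside $H$ evaluate $f^i(x_t)$.

(ii) Intersect $K$ with the first applicable half-space:

1. If a block $B$ outside $H$ has $f^B(x_t)>z_{t,B}+\gamma/N$, choose one such block. Its members compute $g_t^i$. Use $\sum_{i\in B}\langle g_t^i,x-x_t\rangle\le z_B-z_{t,B}$, and charge this cut to $B$.
2. Otherwise form $\hat f_t$. If $\hat f_t(x_t)>z_{t,H}+2\eta$, use $\hat f_t(x)-\hat f_t(x_t)\le z_H-z_{t,H}$.
3. Otherwise call $x_t$ a *candidate*, with score $\sum_Bz_{t,B}$, and use $\sum_Bz_B\le\sum_Bz_{t,B}$.

(iii) Once a block $B$ with $|B|\ge2$ has been charged $\lceil12\ell\rceil$ cuts, split it into nearly equal halves $B',B''$, both without charges. Substitute $z_B=z_{B'}+z_{B''}$ in $K$ and add the constraint $|z_{B'}|\le L$.

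(iv) Once a block $\{i\}$ has been charged $\lceil Tm_i/d^2\rceil$ cuts, add $i$ to $H$.

*Output:* the last candidate. If there is none, or if an agent is about to exceed its budget, stop and return $x_0$.

**Lemma 3.** *Given the past, with probability at least $1-\delta/(4T)$ a pool estimate satisfies*

$$\hat f_t(x^*)\le f^H(x^*)+\eta,\qquad\hat f_t(x_t)\ge f^H(x_t)-\eta.\tag{6}$$

*Proof.* Each $i\in H$ with $m_i>d$ was charged at least $Tm_i/d^2$ of the at most $T$ cuts as a singleton. Consequently

$$\sum_{i\in H,\ m_i>d}m_i\le d^2.\tag{7}$$

Let $a_i=\min\{1,dL_i/(\gamma m_i)\}$ on $H$, and let $a_i=0$ elsewhere. Write $\sum_iL_ia_i=\theta\gamma$. Then $\sum_im_ia_i^2\le\theta d$. If $\theta\ge1$, then by (7) the vector $a/\sqrt\theta$ is feasible for $\Gamma(\mathbf m)$. Its value would be $\sqrt\theta\,\gamma>\Gamma(\mathbf m)$, which is impossible. Thus $\theta<1$, and

$$\sum_{i\in H\text{ silent}}L_i\le\gamma,\qquad\sum_{i\in H\text{ not silent}}\frac{L_i^2}{\omega_i}\le\frac{\gamma^2}{\ell}.$$

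Every nonsilent agent also has $L_i/\omega_i\le\gamma/\ell$.

For fixed $x\in\mathcal X$, the bracket in (5) has $p$th absolute moment at most $p!(5L_i)^p$, by Lemma 2(b). Conditionally on the $g_t^i$, Lemma 2(c) therefore applies to $\hat f_t(x)$ with $\nu^2=25\gamma^2/\ell$ and $b=5\gamma/\ell$. Taking $s=\ln(16T/\delta)=O(\ell)$ bounds the deviations at $x^*$ and $x_t$ by $O(\gamma)$.

By (4), the mean at $x^*$ is at most $f^H(x^*)+\gamma+\mu L$. The mean at $x_t$ is at least $f^H(x_t)-\gamma$. This proves (6) for large $C_0$. □

For the lower bound we need the single-function result, which we state with the Lipschitz constant rescaled to 1.

**Lemma 4 (see [11]).** *There are absolute constants $c,d_0$ and $\epsilon_0\in(0,1]$ such that the following holds for $d\ge d_0$ and $0<\epsilon\le\epsilon_0$. Any randomized method using fewer than $cd\min\{d,\epsilon^{-2}\}/\ln d$ exact values has error greater than $\epsilon$ with probability at least $1/2$ on some convex $1$-Lipschitz function on the unit ball.*

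We can now state the main result.

**Theorem 5.** (a) *If every $n_i\ge C\ell$, the splitting method respects the budgets, and with probability at least $1-\delta$,*

$$f(\hat x)-f^*\le CD\left[\Gamma\Big(\frac{\mathbf n}{C\ell^2}\Big)+\delta L\right].\tag{8}$$

*The same bound holds for $\mathcal E(\mathbf n)$.*

(b) *If $\mathcal X$ is a Euclidean ball and $d\ge d_0$, then for all budgets*

$$\mathcal E(\mathbf n)\ge\frac{D}{C\ell}\,\Gamma(C\ell\,\mathbf n).$$

*Proof.* (a) We first check that the budgets rarely stop the method. An agent outside the pool has $m_i>d$ and passes through at most $\lceil\log_2N\rceil$ nonsingleton blocks. For large $C_1$, it spends at most

$$1+T+(d+1)\big(\lceil12\ell\rceil\lceil\log_2N\rceil+\lceil Tm_i/d^2\rceil\big)=O(\ell^2m_i)\le n_i/2$$

evaluations outside the pool. Inside the pool, a success costs at most four evaluations. The number of successes is dominated by a binomial variable of mean $T\omega_i\le47n_i/C_1$. It exceeds $n_i/8$ with probability at most $2^{-n_i/8}\le\delta/(4N)$. Hence, with probability at least $1-\delta/2$, the method runs to the end and (6) always holds. We work on this event. The remaining $\delta/2$ covers the simulation error of Lemma 1.

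Let $\mathcal C$ be the set that $K$ would be after the same splits but no cuts. It contains $y^*=(x^*,(f^B(x^*))_B)$. On $\mathcal C$ we have $\sum_B|z_B|\le2NL$, because a split increases this sum by at most $2L$. Put

$$\mathcal C^*=y^*+\kappa(\mathcal C-y^*),\qquad\kappa=\frac{\delta}{14dN^2}\ge e^{-3\ell}.$$

On $\mathcal C^*$, $\|x-x^*\|\le\kappa$ and $\sum_B|z_B-f^B(x^*)|\le3\kappa NL$. The inclusion $\mathcal C^*\subseteq K$ holds initially and is preserved by splits.

Cuts of the first two kinds preserve it as well. By (4), $y^*$ satisfies a cut of the first kind with slack at least $\gamma/N-\mu L\ge\gamma/(2N)$. By (6), it satisfies a cut of the second kind with slack at least $\eta\ge\gamma$. In both cases the coefficient of $x$ has norm at most $2d\sum_i(L_i+\gamma)\le4dN\gamma/\delta$. Moving from $y^*$ to any point of $\mathcal C^*$ thus changes the slack by at most $7\kappa dN\gamma/\delta=\gamma/(2N)$.

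Splits do not change $\operatorname{vol}K/\operatorname{vol}\mathcal C$. By Lemma 2(a), this ratio is at most $e^{-0.45T}$ at the end. There are at most $T/(12\ell)$ splits, so

$$\frac{\operatorname{vol}\mathcal C^*}{\operatorname{vol}\mathcal C}\ge\kappa^{\,d+2+T/(12\ell)}\ge e^{-9d\ell-T/4}>e^{-0.45T}.$$

Some cut of the third kind must therefore remove a point of $\mathcal C^*$. Its score is less than $f^*+3\kappa NL\le f^*+\gamma$, and later scores are no larger. Since a candidate triggers neither of the first two cuts, (6) shows that its objective value exceeds its score by at most $\gamma+3\eta$. Thus $f(\hat x)-f^*\le2\gamma+3\eta$, which is (8). The error never exceeds $LD$, so the bound on $\mathcal E$ follows.

(b) Let $\mathcal X$ be the unit ball. Now put $\mathbf m=C\ell\,\mathbf n$ and let $a$ attain $\Gamma=\Gamma(\mathbf m)>0$. One of the sets

$$P=\{i:m_i\le d\},\qquad Q=\{i:m_i>d,\ a_i>0\}$$

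contributes at least $\Gamma/2$ to $\sum_iL_ia_i$.

Suppose first that $Q$ does. Let $j_*=\lfloor\log_2\sqrt d\rfloor$. Divide $Q$ into the classes $Q_j=\{i\in Q:2^{-j-1}<a_i\le2^{-j}\}$ for $0\le j<j_*$, and $Q_{j_*}=\{i\in Q:a_i\le2^{-j_*}\}$. Every class satisfies $\sum_{Q_j}m_i\le4^{j+1}d$. This follows from the quadratic constraint of (2) when $j<j_*$, and from the last constraint when $j=j_*$.

Some class has $2^{-j}\sum_{Q_j}L_i\ge\Gamma/(2j_*+2)$. Give its agents the functions $L_i\phi$, where $\phi$ is convex and $1$-Lipschitz, and give all other agents the zero function. Any method then evaluates $\phi$ at most $4^{j+1}d/(C\ell)$ times. Since $4^j\le d$, Lemma 4 applies with $\epsilon=\epsilon_02^{-j}$ when $C$ is large. It gives expected error at least $c\Gamma/\ell$.

Suppose instead that $\bar a:=\sum_PL_ia_i\ge\Gamma/2$. For $i\in P$, let

$$f^i(x)=\frac{L_i}{\rho}\langle w_i,x\rangle,\qquad w_i=a_i\theta+\zeta_i,$$

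where $\theta$ and the $\zeta_i$ are independent $\mathcal N(0,I/d)$ vectors. The other functions are zero. Choose $\rho=O(\sqrt\ell)$ so that all $\|w_i\|\le\rho$ except with probability $10^{-4}$. On exceptional inputs, extend the method in any way that respects the budgets. The vector $G=\sum_PL_iw_i$ has law $\mathcal N(0,vI/d)$, where $v=\bar a^2+\sum_PL_i^2$.

Fix the random seed. The method learns $\Pi_iw_i$, where $\Pi_i$ is the orthogonal projector onto the span of the queries to $f^i$. Its rank is at most $n_i\le d/2$. By induction on the queries, the posterior is the same as if these measurements had been fixed in advance. In particular, $\theta$ has posterior precision

$$\mathsf P=d\Big(I+\sum_Pa_i^2\Pi_i\Big),\qquad\operatorname{tr}\mathsf P\le2d^2.$$

Apart from known terms, $G$ equals $\mathsf M\theta+\sum_PL_i(I-\Pi_i)\zeta_i$, where $\mathsf M=\sum_PL_ia_i(I-\Pi_i)$. These summands are conditionally independent, and $\operatorname{tr}\mathsf M\ge\bar ad/2$. By Cauchy–Schwarz, the posterior covariance of $G$ has trace at least

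$$\operatorname{tr}(\mathsf M\mathsf P^{-1}\mathsf M)+\frac12\sum_PL_i^2\ \ge\ \frac{(\operatorname{tr}\mathsf M)^2}{\operatorname{tr}\mathsf P}+\frac12\sum_PL_i^2\ \ge\ \frac v8.$$

The posterior mean $\bar G$ therefore satisfies $\mathbb E\|\bar G\|^2\le7v/8$. The Gaussian Poincaré inequality gives $\mathbb E\|G\|\ge\sqrt{v(1-1/d)}$. For $d\ge50$ we obtain

$$\rho\,\mathbb E[f(\hat x)-f^*]\ge\mathbb E\|G\|-\mathbb E\|\bar G\|\ge0.05\sqrt v.$$

Since $\rho(f(\hat x)-f^*)\le2\|G\|$, the exceptional inputs contribute at most $0.02\sqrt v$ to the left side. Some admissible input thus has expected error at least $0.03\bar a/\rho\ge c\Gamma/\ell$. □

**Corollary 6.** *Let $\mathcal X$ be a ball, $d\ge d_0$, all $L_i$ equal, and $0<\epsilon\le1/(C\ln(4Nd))$. Then the smallest common budget that guarantees expected relative error $\epsilon$ is given by (1).*

*Proof.* For a common budget $n$, formula (2) reads

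$$\frac{\Gamma}{L_1}=\begin{cases}\min\{N,\sqrt{Nd/n}\},&n\le d,\\[2pt]\sqrt{(d/n)\min\{N,\lfloor d^2/n\rfloor\}},&n>d.\end{cases}\tag{9}$$

For $\epsilon<1$, the threshold in $n$ at which $\Gamma\le\epsilon L$ is within a constant factor of the minimum in (1). Apply Theorem 5(a) with $\delta=c\epsilon$ and Theorem 5(b) with $\delta=1/2$. The latter also rules out a zero budget. □

We next return to the gossip model, and write $\boldsymbol\pi=(\pi^i)$.

**Theorem 7.** *There is a gossip method obeying rule (A), depending on neither $k$ nor the meeting probabilities, with the following property. For each $k\ge Cd\ell\tau$, with probability at least $1-5\delta$, the estimates $x_k^i$ of all agents satisfy*

$$f(x_k^i)-f^*\le CD\left[\Gamma\Big(\frac{k\boldsymbol\pi}{C\ell^2}\Big)+\delta L\right].$$

*If $\mathcal X$ is a ball and $d\ge d_0$, every method obeying (A) has worst-case expected error at least $D\,\Gamma(C\ell k\boldsymbol\pi)/(C\ell)$ at such a time $k$.*

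*Proof.* Agent 1 announces run $h$ when its counter reaches $2^h$. On hearing this, each agent takes as its budget twice the number of its meetings since it heard the previous announcement (since the start, for $h=0$). This ensures (A).

The agents exchange budgets and Lipschitz constants, and cancel the run if some budget is too small for Theorem 5(a). Otherwise each executes an identical copy of the splitting method, proceeding whenever it has all reports of the current exchange. Two exchanges per iteration suffice. Runs may overlap, and an agent's estimate is the output of its highest-numbered completed run.

Choose $j$ with $k\pi^1/8<2^j\le k\pi^1/4$, and put $t_h=2^h/\pi^1$. We have $k\pi^i\ge Cd\ell$. By Chernoff's bound and (3), the following hold together with probability at least $1-\delta$.

- For $j-1\le h\le j+4$, run $h$ is announced in $[0.9t_h,1.1t_h]$, and the next $2T+2$ exchanges take at most $k/100$ meetings.
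- For $j\le h\le j+3$, each agent $i$ has at least $k\pi^i/60$ meetings in the interval $(1.1t_{h-1}+k/100,\ 0.9t_h)$, whose length is at least $k/30$.

At time $k$, run $j$ is then complete and run $j+4$ has not begun. Runs $j,\dots,j+3$ have budgets at least $k\boldsymbol\pi/30$. Condition on the meetings and apply Theorem 5(a) to these four runs.

For the lower bound, the event that $\Sigma_k^i\le2k\pi^i$ for all $i$ has probability at least $1/2$ and does not depend on the functions. Conditioned on it, a gossip method is a method with budgets $4k\boldsymbol\pi$. Apply Theorem 5(b). □

*Remark 8.* Consider a ball, equal $L_i$, and uniform meetings on the complete graph. By (9), the optimal relative error under (A) is $\widetilde\Theta(\min\{\sqrt{d/k},d^{3/2}/k\})$ for $Nd\ll k\ll Nd^2$.

## 4. Gradient-Free Method without Saved Evaluations

The splitting method spends evaluations in bursts, which rule (S) forbids. We now work in *rounds*, in each of which every agent makes at most one evaluation and reports it. We assume equal Lipschitz constants and normalize so that $L_i=D=1$ and $0\in\mathcal X$. Put

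$$G_t=\sum_ig_t^i,\qquad r_t=\langle G_t,x_t-x^*\rangle+\mu N.$$

By (4), $r_t\ge f(x_t)-f^*\ge0$.

A *phase* receives a number $\Delta\ge1$ and an interior point $x_0$ with known vectors $g_0^i$ such that $r_0\le\Delta$. Its aim is to halve this bound. It estimates only the differences $g_t^i-g_0^i$, and it learns a metric in which they are small.

Write $\tilde x=(x,1)$, and define $w_t^i\in\mathbb R^{d+1}$ by

$$\langle w_t^i,\tilde x\rangle=\langle g_t^i-g_0^i,\,x-x_t\rangle\quad(x\in\mathbb R^d).$$

Then $\|w_t^i\|^2\le32$, and any inner product with $w_t^i$ costs one probe. In this section we set

$$M=\lceil C_2\ell\rceil,\qquad T=M^2d,\qquad J=\lceil M+M^3T/\Delta\rceil.$$

The constant $C_2$ is chosen last. Taking it large makes $\ln(NT)/M$ as small as required.

**One Phase of the Adaptive-Metric Method**

*Initialize:* $A_1=dI_{d+1}$, $\Phi_1=0$, and $K_1=\{x\in\mathcal X:\langle G_0,x_0-x\rangle\le2\Delta\}$.

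*Iteration* $(t=1,\dots,T)$:

(i) Let $x_t$ be the mean of the density $p_t\propto e^{-\Phi_t}$ on $K_t$.

(ii) Each agent probes $J$ independent directions $u=A_t^{-1/2}\xi$, where $\xi$ is a sign vector. Summing over all $NJ$ probes, form

$$\hat S_t=\frac2J\sum\langle w_t^i,u\rangle^2,\qquad Y_t(x)=\langle G_0,x-x_t\rangle+\frac1J\sum\langle w_t^i,u\rangle\langle A_tu,\tilde x-\tilde x_t\rangle.$$

Set $\sigma_t=\int|Y_t|\,p_t$ and $\lambda_t=1/\max\{\Delta,\hat S_t,\sigma_t\}$.

(iii) Each agent probes $J$ fresh pairs $(u,u')$ of independent directions of the same kind. Summing over all pairs, set

$$A_{t+1}=A_t+\frac{\lambda_t}{2J}\sum\langle w_t^i,u\rangle\langle w_t^i,u'\rangle\,A_t(uu'^{\mathsf T}+u'u^{\mathsf T})A_t.$$

(iv) For a small absolute constant $c_0$, set

$$\Phi_{t+1}=\Phi_t+c_0\lambda_t\big(Y_t+(Y_t)_+\big),\qquad K_{t+1}=\{x\in K_t:\|\tilde x\|_{A_{t+1}}^2\le49T\}.$$

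If $A_{t+1}$ is not positive definite or $K_{t+1}$ has empty interior, return the input.

*Output:* $x_t$ for a uniformly random $t\le T$, together with the vectors $g_t^i$, which take $d$ further probes.

For the analysis, define

$$\bar A_t=dI+\sum_{s<t}\lambda_s\sum_iw_s^i(w_s^i)^{\mathsf T},\qquad S_t=\sum_i\|w_t^i\|_{A_t^{-1}}^2,$$

and let $e_t=Y_t(x^*)-\langle G_t,x^*-x_t\rangle$.

**Lemma 9.** *With probability at least $1-1/M$, the following hold for every $t$ for which the quantities are defined:*

$$\tfrac12\bar A_t\preceq A_t\preceq2\bar A_t,\tag{10}$$

$$S_t\le\hat S_t\le3S_t,\qquad|e_t|\le C\sqrt{MS_t/J}\ \|\tilde x^*-\tilde x_t\|_{A_t}.\tag{11}$$

*Proof.* Condition on the past and on the vectors $g_t^i$. By Lemma 2(b), Bernstein's inequality applies to $\hat S_t/2$ with mean $S_t$, $\nu^2=4S_t^2/J$, and $b=2S_t/J$. It applies to $e_t$ with mean zero, $\nu^2=4S_t\beta^2/J$, and $b=2\sqrt{S_t}\,\beta/J$, where $\beta=\|\tilde x^*-\tilde x_t\|_{A_t}$. As $J\ge M$, (11) fails at some step with probability at most $4Te^{-cM}\le1/(2M)$.

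For (10), fix a unit vector $v$ and a level $s>0$. A pair in step (iii) adds to $v^{\mathsf T}A_tv$ the variable

$$Z=\frac{\lambda_t}J\langle w_t^i,u\rangle\langle A_tu,v\rangle\,\langle w_t^i,u'\rangle\langle A_tu',v\rangle.$$

Its conditional mean is $\lambda_t\langle w_t^i,v\rangle^2/J$. To estimate its moments, bound $p-2$ powers of $|\langle A_tu,v\rangle|$ by $\sqrt{d+1}\,\|v\|_{A_t}$. Apply Cauchy–Schwarz and Lemma 2(b) to the rest, and do the same for $u'$. This gives

$$\mathbb E|Z|^p\le8\,p!\,(d+1)^{p-2}\zeta^p,\qquad\zeta=\frac{2\lambda_t}{J}\|w_t^i\|_{A_t^{-1}}^2\|v\|_{A_t}^2.$$

Stop the martingale $v^{\mathsf T}(A_t-\bar A_t)v$ at the first $t$ for which (10) or (11) fails, or $\|v\|_{A_t}^2>s$. These conditions are decided before step (iii). Before stopping, $\|w_t^i\|_{A_t^{-1}}^2\le64/d$ and $\lambda_tS_t\le1$. Hence, over all pairs and steps,

$$\max\zeta\le\frac{128s}{dM^3T},\qquad\sum\zeta\le2sT.$$

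In Lemma 2(c) we may thus take $b=O(s/(M^3T))$ at each step, and the values of $\nu^2$ sum to $O(s^2/(dM^3))$. Apply the maximal inequality to the resulting exponential supermartingales with $\theta=\pm Md/s$. The stopped martingale exceeds $s/16$ in absolute value with probability at most $2e^{-Md/16+O(d)}$.

Let $R=d+32NT$, which bounds every $\|\bar A_t\|$. Take a union bound over a $1/(12R)$-net of the unit sphere and over the powers of two $s\in[1,4R]$. There are $e^{O(d\ln(NT))}$ choices, so the total failure probability is at most $1/(2M)$.

Outside these events, suppose that (10) holds up to $t$, and write $E=A_{t+1}-\bar A_{t+1}$. For $v$ in the net, choose $s$ between two and four times $\|v\|^2_{\bar A_{t+1}}$. Since $\bar A_t$ increases with $t$, the martingale has not been stopped. Thus $|v^{\mathsf T}Ev|\le\frac14\|v\|^2_{\bar A_{t+1}}$ on the net, which implies $\|E\|\le R/2$. Approximation by a net point gives, for every unit $v$,

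$$|v^{\mathsf T}Ev|\le\tfrac14\|v\|^2_{\bar A_{t+1}}+\tfrac18\le\tfrac12\|v\|^2_{\bar A_{t+1}}.$$

This proves (10) for $t+1$. □

**Lemma 10.** *If $r_0\le\Delta$, the phase returns $x_t$ with $r_t\le\Delta/2$ with probability $1-O(1/M)$.*

*Proof.* Assume the event of Lemma 9. We first show that convexity limits cancellation between agents. The functions

$$h_i(x)=f^i(x)-f^i(x_0)-\langle g_0^i,x-x_0\rangle+\mu$$

are nonnegative on $\mathcal X$, and $\sum_ih_i(x^*)\le r_0\le\Delta$. Put $a_i=-\langle w_t^i,\tilde x^*\rangle$. By (4), $a_i\ge h_i(x_t)-h_i(x^*)-\mu\ge-h_i(x^*)-\mu$. Since $x_t\in K_1$,

$$\sum_ia_i=r_t-r_0+\langle G_0,x_0-x_t\rangle\le r_t+2\Delta.$$

It follows that $\sum_i|a_i|\le r_t+5\Delta$. As $|a_i|\le4$, we obtain

$$\sum_i\langle w_t^i,\tilde x^*\rangle^2\le4r_t+20\Delta.\tag{12}$$

By (10), the functions $\Phi_t(x)$, $\|\tilde x\|_{A_t}^2$, and $\langle G_0,x\rangle$ are $(NT)^{O(1)}$-Lipschitz on $\mathcal X$. Choose $\kappa=(NT)^{-C}$ so that each varies by at most 1 on $U=x^*+\kappa(\mathcal X-x^*)$. Then $U\subseteq K_1$. We prove by induction that $U\subseteq K_t$ for all $t$.

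Suppose that $U\subseteq K_t$. For $s\le t$, both $x^*$ and $x_s$ lie in $K_s$, so $\|\tilde x^*-\tilde x_s\|_{A_s}\le14\sqrt T$. Since $\lambda_s^2S_s\le1/\Delta$, (11) gives $\lambda_s|e_s|=O(1/M)$. Now $Y_s(x^*)=-r_s+\mu N+e_s$ with $r_s\ge0$, so

$$\Phi_{t+1}(x^*)\le-c_0\sum_{s\le t}\lambda_sr_s+O(T/M).\tag{13}$$

The density $p_s$ is log-concave. Under it, $Y=\lambda_sY_s$ is centered and $\mathbb E|Y|=\lambda_s\sigma_s\le1$. Use $e^{-y}\le1-y+y^2e^{|y|}$ and Lemma 2(d). For small $c_0$,

$$\mathbb Ee^{-c_0(Y+Y_+)}\le1-\tfrac12c_0\lambda_s\sigma_s+O(c_0^2\lambda_s^2\sigma_s^2)\le e^{-c_0\lambda_s\sigma_s/4}.$$

Multiplying these bounds, and using $U\subseteq K_t$, we find

$$\kappa^de^{-\Phi_{t+1}(x^*)-1}\le\frac1{\operatorname{vol}\mathcal X}\int_{K_t}e^{-\Phi_{t+1}}\le\exp\Big(-\frac{c_0}4\sum_{s\le t}\lambda_s\sigma_s\Big).$$

Together with (13) and $d\ln(1/\kappa)=O(T/M)$, this yields

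$$\sum_{s\le t}\lambda_s(r_s+\sigma_s)=O(T/M).\tag{14}$$

By (12) and (14), $\|\tilde x^*\|^2_{\bar A_{t+1}}\le2d+20T+O(T/M)\le21T$. By (10), $\|\tilde x\|^2_{A_{t+1}}\le42T+1$ on $U$. Thus $U\subseteq K_{t+1}$. This completes the induction and shows that the phase does not stop early.

Finally, (10) and (11) give

$$\ln\frac{\det\bar A_{t+1}}{\det\bar A_t}\ge\ln\Big(1+\frac{\lambda_tS_t}2\Big)\ge\frac{\lambda_t\hat S_t}{12}.$$

Summing gives $\sum_t\lambda_t\hat S_t=O(d\ln(NT))=O(T/M)$. With (14), it follows that $\lambda_t(r_t+\sigma_t+\hat S_t)\le1/2$ for all but an $O(1/M)$ fraction of the indices. For any such index, the maximum defining $1/\lambda_t$ must be $\Delta$. Hence $r_t\le\Delta/2$. □

**Theorem 11.** *Suppose that all $L_i$ are equal and $1/N\le\epsilon\le1$. With probability at least $1-\delta$, relative error $\epsilon$ can be reached in*

$$n=O\left(\ell^8\Big(d+\frac{d^2}{N\epsilon}\Big)\right)$$

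*rounds. Under rule (S), all agents reach it within $O(\tau n)$ meetings with probability at least $1-2\delta$.*

*Proof.* Compute the vectors $g_0^i$ at any interior point, so that $r_0\le4N$. Run phases with $\Delta=4N,2N,\dots$ as long as $\Delta\ge N\epsilon$. There are $O(\ell)$ phases. For large $C_2$, Lemma 10 shows that all succeed with probability at least $2/3$. Allowing for the error in Lemma 1, the final point has relative error at most $\epsilon$ with probability at least $1/2$.

A phase takes $T(3J+1)+d=O(M^3d+M^7d^2/\Delta)$ rounds. Repeat the whole procedure $\lceil\log_2(1/\delta)\rceil$ times, evaluate $f$ at each output, and keep the best. This gives the stated number of rounds.

Under (S), each agent makes its pending evaluation at its next meeting and then reports it. A round therefore takes at most two exchanges, and (3) applies. □

*Remark 12.* For uniform meetings on the complete graph, Theorem 11 needs $\widetilde O(Nd+d^2/\epsilon)$ meetings. This improves on both $d/\epsilon^2$ and $Nd^2$ when $1/N\ll\epsilon\ll\min\{1/d,1/\sqrt N\}$. We do not prove it optimal. The lower bound of Theorem 7 also holds under (S), but it leaves a gap of up to a factor $\sqrt d$.

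## 5. Conclusion

Up to logarithmic factors and an additive tolerance, formula (2) describes how accurately agents with individual evaluation budgets can minimize a Lipschitz convex sum over a ball. It reveals a range in which the error decreases as $1/k$, although the functions are nonsmooth. Asynchronous gossip attains the formula after a transient when evaluations can be saved. When they cannot, the $1/k$ dependence survives with an additional factor $\sqrt d$. It remains open whether that factor is necessary, and whether the same rates are possible with short messages and small memory.
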